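\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Hel}{\mathsf H^2}
\newcommand{\Esc}{\mathcal E_{\sf sc}}
\newcommand{\Xs}{X^\star}
\newcommand{\Zs}{Z^\star}
\newcommand{\Xh}{\widehat X}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
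\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{Diffusion Priors are Provably Efficient without Restricted Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion priors are used with sensing operators that are fixed by the instrument, such as tomographic projections, MRI masks and blurs. These operators can annihilate very sparse vectors. Existing polynomial-time guarantees for sampling a sparse posterior from few measurements do not apply to them, because those guarantees require the operator to be well conditioned on every sparse support. In this paper we remove that requirement. We show that a likelihood-guided annealed Langevin sampler reaches the posterior in total variation, in polynomial time, for \emph{every} matrix whose coherence is inverse polylogarithmic and whose stable rank exceeds the expected sparsity by a polylogarithmic factor. Both conditions can be checked directly. For deterministic incoherent tight frames, this lowers the number of measurements from quadratic to nearly linear in the sparsity. It also covers discrete tomography with polylogarithmically many views. The signal may have any independent unimodal coefficients in a dictionary unknown to the sampler, and the scores need only be accurate in $L^2$ under the training distribution. A second theorem allows arbitrarily coherent localized atoms, and covers deblurring, super-resolution and inpainting of sparse scenes. The main new tool is an identity by which a pair of posterior samples inherits the conditioning of a single draw from the prior.
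\end{abstract}

\noindent\textbf{Keywords:} diffusion models, posterior sampling, deterministic compressed sensing, coherence, tomography

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model represents a distribution through the scores of its Gaussian smoothings \citep{song2019}. Once trained, it can serve as the prior in any inverse problem for the same class of signals: one adds a likelihood term to the learned score and runs a sampler. Accelerated MRI is a prominent application \citep{jalal2021}. No such method can be efficient for all priors and operators, under standard cryptographic assumptions \citep{gupta2024}. The task for theory is therefore to identify tractable inverse problems, and to make them as close as possible to those met in practice.

\subsection{Diffusion priors with a fixed sensing operator}

\citet{lee2026} recently showed that sparse recovery is tractable in this sense. For a Bernoulli--Gaussian prior with expected sparsity $s$, they proved that annealed Langevin dynamics samples the posterior in polynomial time from $\widetilde O(s)$ random measurements, or from $\widetilde O(s^2)$ measurements by a deterministic incoherent frame. Their proof uses a form of the restricted isometry property (RIP): every set of about $s$ columns must be nearly orthogonal.

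Physical operators often lack this property. A tomographic operator with $V$ views can have a null vector with at most $V^3$ nonzero pixels, however large the image. Neighboring columns of a blur are almost parallel. Even the union of the standard and Hadamard bases of $\R^m$ violates RIP at sparsity $O(\sqrt m)$, so no RIP argument can improve the quadratic bound for general frames. When RIP does hold, certifying it is NP-hard in general \citep{bandeira2013}.

For point estimation there is a classical remedy. If the \emph{signal} is random, then small coherence and a bound on the spectral norm suffice for $\ell_1$ methods \citep{tropp2008,candesplan2009}. The reason is that their analysis only needs the matrix to behave well on the true support, which is a random set. A sampler is harder to analyze. It moves among many supports, all selected by the data, and its mixing depends on how they interact with one another. This leads to the question studied here.
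\begin{quote}
\emph{Can a diffusion prior be used to sample the posterior efficiently for a fixed sensing operator that has no restricted isometry?}
\end{quote}

\subsection{Our contribution}

We answer the question affirmatively. The data are $y=A\Xs+\sigma\zeta$, where $A$ is a fixed matrix and $\zeta$ is standard Gaussian. The signal $\Xs=\Psi\Zs$ has independent coefficients in a dictionary $\Psi$ that the sampler does not know. Let $\Lambda$ bound the dimensions and scales of the problem, including $1/\sigma$ and the inverse accuracy.

\begin{itemize}
\item \textbf{Every incoherent operator (Theorem~\ref{thm:inc}).} Let $U$ be $A\Psi$ with its $d$ columns normalized, and let each coefficient be nonzero with probability $s/d$. If the coherence $\mu(U)$ and the stable rank $d/\|U\|^2$ satisfy
\begin{equation}\label{eq:intro}
 \mu(U)\le\frac{c}{\log^2\Lambda},\qquad \frac{d}{\|U\|^2}\ge Cs\log^3\Lambda,
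\end{equation}
then annealed Langevin dynamics samples the posterior in $\mathrm{poly}(\Lambda)$ steps. For a tight frame the stable rank is the number $m$ of measurements, so $m=\widetilde O(s)$ suffices. The coefficient laws can be arbitrary unimodal distributions, and need not be exactly sparse.

\item \textbf{Coherent localized atoms (Theorem~\ref{thm:loc}).} The same sampler succeeds for sparse scenes when the columns of $A\Psi$ are localized but otherwise arbitrary. This remains true if an incoherent operator is applied afterwards. No separation between active atoms is imposed.

\item \textbf{Tensorization of variance (Theorem~\ref{thm:tensor}).} For an incoherent operator and any product prior, unimodal or not, the posterior satisfies the Efron--Stein inequality up to a factor $2$ and a negligible defect. Hence an annealed Gibbs sampler needs $\widetilde O(dm^2/\varepsilon^2)$ coordinate updates for accuracy $\varepsilon$.
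\end{itemize}
In the first two results the score error is measured under the smoothed prior, which is the distribution used in training. We also show that coherence of order $\log\log\Lambda/\log\Lambda$ can make recovery impossible even when the stable rank condition holds (Proposition~\ref{prop:lower}).

The guarantees are Bayesian, meaning that the signal is drawn from the prior. This is unavoidable for recovery, since the operators we treat do not identify all sparse vectors. The constants and the degree of the polynomial are large, and we have not optimized them.

\subsection{Related works}

The closest work is \citet{lee2026}. We adopt the form of their sampler and their method of turning a weak variance inequality into a guarantee for discretized annealing. Weak Poincar\'e inequalities are also used for sampling by \citet{huang2025} and \citet{davies2026}. Other non-asymptotic results for diffusion priors assume log-concavity or a warm start \citep{xun2025}, or a spectral condition linking the operator and the prior \citep{bruna2024}. We add noise to the measurements so that the scores are evaluated on their training distribution. This idea appears in \citet{xun2025}.

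For spike-and-slab regression with Gaussian designs at arbitrary noise levels, \citet{kumar2025,kumar2026} obtained samplers from $\widetilde O(s^3)$ and then $\widetilde O(s^{3/2})$ measurements. Like \citet{yang2016} and \citet{lee2026}, they control the design uniformly over sparse supports. \citet{montanari2024} treat a number of measurements proportional to the dimension. For point estimation, conditions of the type \eqref{eq:intro} go back to \citet{tropp2008} and \citet{candesplan2009}, with fewer logarithms. \citet{chandrasekaran2025} bound the prediction error on random supports for arbitrary designs. To our knowledge, no sampling guarantee was known under \eqref{eq:intro}.

Conditioning on a symmetric function of two independent samples is a classical device for spin systems \citep{lebowitz1974}, and exchanging clusters between them is the move of \citet{houdayer2001}. \citet{lee2026} condition on the union of the two supports and then apply their uniform matrix condition to it. The new steps here are Lemma~\ref{lem:half} and an induction over noise levels, which together make any uniform condition unnecessary.

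\paragraph{Notation.} The symbols $c,C$ denote positive universal constants. We write $\|\cdot\|$ for the Euclidean and spectral norms, $B_a$ for a column of $B$, and $B_{\cC}$ for the submatrix with columns in $\cC$. The vector $z_{-\cC}$ is $z$ with the coordinates in $\cC$ removed. The law of $X$ is $\cL(X)$. For a measure $\pi$ and a Markov kernel $P$, set $\pi f=\int f\,d\pi$ and $\Var^Pg=P(g^2)-(Pg)^2$. Finally, $\osc(f)=\sup f-\inf f$ and $\Hel(\pi,\pi')=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$.

\section{Problem formulation}\label{sec:problem}

For a fixed matrix $A\in\R^{m\times n}$ and a known $\sigma>0$, we observe
\[
 y=A\Xs+\sigma\zeta,\qquad \zeta\sim\cN(0,I_m)\text{ independent of }\Xs .
\]

\begin{definition}[Signal prior]
The prior $p_\star$ is the law of $\Xs=\Psi\Zs$, where $\Psi\in\R^{n\times d}$ and $\Zs\sim\nu=\nu_1\otimes\dots\otimes\nu_d$. It is \emph{unimodal} if each $\nu_a$ is a mixture of a point mass at $0$ and a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Either mixture weight may be zero.
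\end{definition}

Examples of unimodal laws are the Bernoulli--Gaussian law, spike-and-slab laws with Laplace or exponential slabs, and all Gaussian scale mixtures. The dictionary may be overcomplete. We write $B=A\Psi$.

\paragraph{Access to the prior.} Let $p_t=p_\star*\cN(0,tI_n)$ and $s_t=\nabla\log p_t$. The sampler may evaluate fixed estimates $\widehat s_t$ of $s_t$. It is given neither $\Psi$ nor $\nu$.

\paragraph{Size parameter.} Put $\alpha=\max\{1,\|A\|^2\}$. Fix an accuracy $\varepsilon\in(0,1)$ and a terminal smoothing level $\tau$ with
\begin{equation}\label{eq:tau}
 0<\tau\le\min\{1,\ \varepsilon^2\sigma^2/(\alpha m)\}.
\end{equation}
Throughout, $\Lambda\ge2$ is a known number such that
\begin{equation}\label{eq:Lambda}
 \max\{n,m,d,\|A\|,\|\Psi\|,\sigma^{-1},\varepsilon^{-1},\tau^{-1}\}\le\Lambda,
 \qquad \PP(|\Zs_a|>x)\le\Lambda/x\quad\text{for all }a\in[d],\ x>0 .
\end{equation}
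The second requirement allows tails as heavy as those of the Cauchy law.

\paragraph{Goal.} We want to sample $p_\star(\cdot\mid y)$ in total variation with $\mathrm{poly}(\Lambda)$ score evaluations, under conditions that can be verified for the given operator.

\section{Diffusion-based inverse solver}\label{sec:solver}

\paragraph{Tilted targets.} The sampler draws one vector $\zeta'\sim\cN(0,I_m)$ at the start and keeps it. For $t\ge0$, set
\[
 y_t=y+\sqrt{2\alpha t}\,\zeta',\qquad \sigma_t^2=\sigma^2+2\alpha t,\qquad R_t=\sigma_t^2I_m-tAA^\top\succeq(\sigma^2+\alpha t)I_m .
\]
Thus $y_t$ is a measurement of $\Xs$ at noise level $\sigma_t$. For $t>0$ the target is
\begin{equation}\label{eq:target}
 \Pi_t(x)\propto p_t(x)\exp\Bigl(-\tfrac12(y_t-Ax)^\top R_t^{-1}(y_t-Ax)\Bigr).
\end{equation}
This differs from the target of \citet{lee2026} in two respects. The added noise $\zeta'$ makes $\Pi_t$ the posterior of a correctly specified model. The weight $R_t$ makes the effective noise on the coefficients isotropic. For a tight frame, $R_t$ is a multiple of the identity.

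\paragraph{Score-based annealed Langevin sampler.} Given a number of steps $N$, let
\[
 T=\Lambda^{20},\qquad t_j=T(\tau/T)^{j/N},\qquad \gamma=N^{-2/3},\qquad h_j=\gamma t_j .
\]
Put $M_t=I_n-tA^\top A/\sigma_t^2$, so that $\frac12I_n\preceq M_t\preceq I_n$. Draw $\Xh_0$ from $\mu_{\sf init}=\cN(TA^\top y_T/\sigma_T^2,\,TM_T)$ and iterate
\begin{equation}\label{eq:alg}
 \Xh_{j+1}=\Xh_j+h_j\Bigl[\widehat s_{t_j}(\Xh_j)+A^\top R_{t_j}^{-1}(y_{t_j}-A\Xh_j)\Bigr]+\sqrt{2h_j}\,\xi_j,\qquad 0\le j<N,
\end{equation}
with independent $\xi_j\sim\cN(0,I_n)$.

The iterate $\Xh_N$ approximates the posterior smoothed at level $\tau$. As in \citet{lee2026}, the smoothing can be removed by an \emph{endpoint draw} $\Xh\sim\mathcal D_\tau(\Xh_N,\cdot)$, where $\mathcal D_\tau(x,\cdot)=\cL(\Xs\mid\Xs+\sqrt\tau\xi=x)$ and $\xi\sim\cN(0,I_n)$. We give guarantees both with and without this step.

\section{Main theorems}

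\paragraph{The matrix condition.} The following condition involves no maximum over supports.

\begin{definition}[Incoherence]\label{def:inc}
Let $U\in\R^{m\times d'}$ have unit columns, let $G=U^\top U-I$, let $\rho\in[0,1]^{d'}$ and $D_\rho=\diag(\rho)$. For $\ell\ge1$, the pair $(U,\rho)$ is \emph{$\ell$-incoherent} if
\[
 \mu(U)\coloneqq\max_{i,j}|G_{ij}|\le\ell^{-2},\qquad
 \max_i\sum_j\rho_jG_{ij}^2\le\ell^{-3},\qquad
 \|D_\rho^{1/2}GD_\rho^{1/2}\|\le\ell^{-1}.
\]
\end{definition}

Both $\sum_jG_{ij}^2$ and $\|G\|$ are at most $\|U\|^2$. The last two requirements therefore follow from $\|\rho\|_\infty\|U\|^2\le\ell^{-3}$, which is the stable rank condition in \eqref{eq:intro}.

\paragraph{Score estimation error.} Define
\[
 \Esc=\sum_{j<N}h_j\,\E_{X\sim p_{t_j}}\|\widehat s_{t_j}(X)-s_{t_j}(X)\|^2 .
\]
This is $N^{1/3}$ times the excess risk of denoising score matching, with the usual weight $t$, averaged over the levels $t_j$. The expectations involve neither $A$ nor $y$.

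In what follows, $C_\star$ is a sufficiently large universal constant.

\subsection{Posterior sampling with incoherent operators}

\paragraph{Condition (I).} The matrix $B=A\Psi$ has no zero column. With
\[
 K=\diag(\|B_a\|),\qquad U=BK^{-1},\qquad \rho_a=\E\min\bigl\{1,\|B_a\|^2(\Zs_a)^2/\sigma^2\bigr\},
\]
the pair $(U,\rho)$ is $(C_\star\log\Lambda)$-incoherent.

\medskip
Note that $\rho_a\le\PP(\Zs_a\ne0)$ at every noise level. We call $s_{\sf eff}=\sum_a\rho_a$ the effective sparsity.

\begin{theorem}[Incoherent operators]\label{thm:inc}
Suppose that the prior is unimodal and that \eqref{eq:tau}, \eqref{eq:Lambda} and Condition~(I) hold. If $N\ge\Lambda^C$, then the sampler \eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
 \E\,\TV\bigl(\cL(\Xh_N\mid y),\,p_\star(\cdot\mid y)*\cN(0,\tau I_n)\bigr)
 +\E\,\TV\bigl(\cL(\Xh\mid y),\,p_\star(\cdot\mid y)\bigr)\le C\bigl(\varepsilon+\sqrt{\Esc}\bigr).
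\end{equation}
Moreover, with probability at least $1-C(\varepsilon+\sqrt{\Esc})$,
\begin{equation}\label{eq:recovery}
 \|\Xh-\Xs\|\le C\,\|\Psi K^{-1}\|\,\sigma\sqrt{(s_{\sf eff}+\log\Lambda)\log\Lambda}.
\end{equation}
\end{theorem}

No lower bound on the nonzero coefficients is needed. To illustrate the theorem, take $\Psi=I_n$. In the first three items, each coordinate is nonzero with probability $s/n$.

\begin{itemize}
\item \textbf{Deterministic frames.} For a tight frame with unit columns, $\|A\|^2=n/m$. If $\mu(A)\le\kappa_f/\sqrt m$, it suffices that
\[
 m\ge C\bigl(s\log^3\Lambda+\kappa_f^2\log^4\Lambda\bigr).
\]
For the same matrices, Theorem~2 of \citet{lee2026} requires $m$ of order $\kappa_f^2s^2$ times four logarithmic factors.

\item \textbf{Fourier masks.} Let $n=q^2$, and let $\Omega=-\Omega\subseteq\mathbb Z_q^2$ be any set of $m$ frequencies. Let the rows of $A$ be $\sqrt{n/m}$ times a real orthonormal basis for these frequencies. Then $A$ is a tight frame, and $(A^\top A)_{ij}=m^{-1}\sum_{k\in\Omega}e^{2\pi\mathrm i\langle k,i-j\rangle/q}$. So $\mu(A)$ is the sidelobe-to-peak ratio of the point spread function, the figure of merit used in MRI by \citet{lustig2007}. It suffices that this ratio is at most $c/\log^2\Lambda$ and that $m\ge Cs\log^3\Lambda$.

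\item \textbf{Tomography.} Let $q$ be prime and let $\Omega$ consist of $V$ lines through the origin, where $2\le V\le q$. This is a finite analogue of the radial sampling in \citet{candes2006}, with $m=V(q-1)+1$. A nonzero vector is orthogonal to at most one of the lines. Hence the sidelobes equal $(q+1-V)/m$ or $(1-V)/m$, and $\mu(A)\le2/V$. The theorem thus applies to \emph{any} $V\ge C\log^2\Lambda$ views, for all $s\le cV\sqrt n/\log^3\Lambda$.

RIP can fail here at polylogarithmic sparsity. Take the lines orthogonal to $(1,k)$ for $0\le k<V$. The convolution of the $V$ images $\delta_{(0,0)}-\delta_{(1,k)}$ has a Fourier transform that vanishes exactly on $\Omega$. It is therefore a nonzero null vector of $A$, with at most $(V+1)(\binom V2+1)\le V^3$ nonzero entries.

\item \textbf{Priors that are not exactly sparse.} The horseshoe prior \citep{carvalho2010} with global scale $\sigma s/n$ has $\PP(|\Zs_a|>x)\le C\sigma s/(nx)$. For unit columns this gives $\rho_a\le Cs/n$, so the three conclusions above hold for it too.
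\end{itemize}

The tomographic example also shows that, for recovery, the coherence requirement can be improved by at most about one logarithm.

\begin{proposition}[Coherence cannot be much larger]\label{prop:lower}
In the tomographic example, let $n$ be large, let the nonzero pixels be standard Gaussian, and take $s=\sqrt n/\log^4n$ and $\sigma=1/\log n$. If $V\le c\log n/\log\log n$, then no estimator $\widetilde X(y)$ satisfies $\|\widetilde X-\Xs\|^2\le s/40$ with probability at least $1/2$.
\end{proposition}

With these parameters and $\Lambda=n^{O(1)}$, the stable rank condition holds for every $V$. Once $V\ge C\log^2n$, the bound \eqref{eq:recovery} gives squared error $O(s/\log n)$.

\subsection{Posterior sampling with coherent localized atoms}

Next we allow columns that are nearly or exactly parallel, provided that they are localized. The \emph{overlap graph} of $K\in\R^{d'\times d}$ joins distinct $a,b\in[d]$ when the columns $K_a$ and $K_b$ have intersecting supports. Let $\operatorname{dist}$ be its graph distance.

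\paragraph{Condition (L).} There is a factorization $A\Psi=UK$, where $U\in\R^{m\times d'}$ has unit columns, $d'\le\Lambda$ and $\|K\|\le\Lambda^2$. There are integers $r,Q\ge1$ and a number $\theta\le\Lambda^{-C_\star/r}$ such that, for all $a\in[d]$,
\[
 \sum_{b:\,\operatorname{dist}(a,b)\le r+1}\PP(\Zs_b\ne0)\le\theta,
 \qquad
 F_a\coloneqq\bigcup_{b:\,\operatorname{dist}(a,b)\le r}\supp K_b\quad\text{has at most }Q\text{ elements}.
\]
Finally, with $\rho=(\theta,\dots,\theta)$, the pair $(U,\rho)$ is $(C_\star Q\log\Lambda)$-incoherent.

\begin{theorem}[Localized atoms]\label{thm:loc}
Suppose that the prior is unimodal and that \eqref{eq:tau}, \eqref{eq:Lambda} and Condition~(L) hold. If $N\ge\Lambda^{Cr^2}$, then the sampler \eqref{eq:alg} satisfies \eqref{eq:main}.
\end{theorem}

The sampler does not use the factorization. If $U=I_m$, the incoherence requirement is automatic. For example, let $\Psi$ consist of the translates of arbitrary filters on a $\sqrt n\times\sqrt n$ grid, with $s/n$ active atoms per pixel on average. Let $A$ be a blur followed by any subsampling or mask, and suppose that each blurred atom fits in a $w\times w$ window. Then we can take $\theta=(2r+3)^2w^2s/n$. If $sw^2\le n^{1-\beta}$ for a fixed $\beta>0$ and $\Lambda=n^{O(1)}$, a constant $r$ works for all large $n$. The sampler then solves deblurring, super-resolution and inpainting in polynomial time, whatever the conditioning of the blur and the filters.

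\subsection{Tensorization of variance}

Both theorems come from a property of the posterior of the coefficients. Under Condition~(I) we set $r=Q=1$, $d'=d$ and $F_a=\{a\}$.

\begin{theorem}[Tensorization]\label{thm:tensor}
Let $\nu$ be any product law, and suppose that \eqref{eq:Lambda} and one of Conditions~(I) and~(L) hold. Let $v\ge\sigma$, $Y=B\Zs+v\zeta$ and $\pi=\cL(\Zs\mid Y)$. There is $\delta(Y)\ge0$ with $\E\,\delta(Y)\le\Lambda^{-6}$ such that every bounded measurable $f$ satisfies
\begin{equation}\label{eq:tensor}
 \Var_\pi f\le2\sum_{\cC\subseteq[d],\ 1\le|\cC|\le r}\pi\Var_\pi(f\mid Z_{-\cC})+\delta(Y)\osc(f)^2 .
\end{equation}
Moreover, if $Z,Z'$ are drawn independently from $\pi$, then $\|K(Z-Z')\|_\infty\le Cv\sqrt{\log\Lambda}$ with probability at least $1-\Lambda^{-5}$ over $(Y,Z,Z')$.
\end{theorem}

When $\Psi$ and $\nu$ are known, this yields a sampler that does not need unimodality.

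\begin{corollary}[Annealed Gibbs sampling]\label{cor:gibbs}
Let $\nu$ be any product law, and assume \eqref{eq:tau}, \eqref{eq:Lambda} and Condition~(I). Start from $Z^{(0)}\sim\nu$. At step $j<N$, resample a uniformly chosen coordinate from its conditional law under $\cL(\Zs\mid y_{t_j})$. If $N\ge dm^2\varepsilon^{-2}\log^2\Lambda$, then $\E\,\TV(\cL(Z^{(N)}\mid y),\cL(\Zs\mid y))\le C\varepsilon$.
\end{corollary}

\section{Proof outline}

Section~\ref{sec:half} presents the main idea behind Theorem~\ref{thm:tensor}. Section~\ref{sec:transfer} states the estimates that connect it to the sampler, and Section~\ref{sec:assembly} assembles them. The remaining proofs are in the appendices.

\subsection{From one prior sample to two posterior samples}\label{sec:half}

Let $Z,Z'$ be independent draws from the posterior, which we call \emph{replicas}. Under Condition~(I), reveal the unordered pairs $\{Z_a,Z'_a\}$. What remains random is a sign at each coordinate where the replicas differ, recording which of them holds the value of larger magnitude. These signs form an Ising model without external field. If its interaction matrix $J$ has small norm, then \eqref{eq:tensor} follows.

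The matrix $J$ is a weighted restriction of $G$ to the union of two dependent supports, and we have no direct description of the law of that union. However, the coordinates with sign $+1$ all lie in the support of $Z$. After averaging over the data, $Z$ is simply a draw from the prior. So we do control the half of $J$ indexed by the positive signs. The following lemma recovers the rest.

\begin{lemma}[Half of the interaction controls all of it]\label{lem:half}
Let $J$ be a symmetric $k\times k$ matrix with zero diagonal. Let $\omega\in\{\pm1\}^k$ have law proportional to $\exp(\frac12\omega^\top J\omega)$, and let $J_+$ be the principal submatrix on $\{i:\omega_i=1\}$. Suppose that, with probability at least $19/20$,
\[
 \|J\omega\|_\infty\le\tfrac14\qquad\text{and}\qquad\|J_+\|\le a .
\]
Then $\|J\|\le8a$.
\end{lemma}

\begin{proof}
Let $D=\diag(\omega)$. By symmetry $\E D=0$, so $J=\E[(I+D)J(I+D)]-\E[DJD]$. We have $\E[\omega_i\mid\omega_{-i}]=\tanh((J\omega)_i)$, and hence $\E[\omega_i\omega_j]=\E[\tanh((J\omega)_i)\,\omega_j]$ for $i\ne j$. Since $J$ has zero diagonal, this gives
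\[
 J=\E\bigl[(I+D)J(I+D)\bigr]-\E\bigl[\diag(\tanh(J\omega))\,JD\bigr].
\]
The first matrix in brackets has norm $4\|J_+\|\le4\|J\|$. The second has norm at most $\min\{1,\|J\omega\|_\infty\}\|J\|$. Therefore $\|J\|\le4a+\frac14\|J\|+\frac5{20}\|J\|$.
\end{proof}

The remaining hypothesis concerns the local fields $J\omega$. It holds when the two replicas are close in a suitable norm, so it is a statement about estimation. An estimator that works at noise level $2v$ can also be used at level $v$, and this gives closeness at level $v$ with a worse constant. That is enough for Lemma~\ref{lem:half}. Once $\|J\|$ is small, the signs are sub-Gaussian, and their cancellations restore the original constant. Appendix~\ref{app:tensor} carries out this induction.

\subsection{The annealed transfer inequality}\label{sec:transfer}

\paragraph{Latent representation.} Consider independent $Z\sim\nu$, $\xi\sim\cN(0,I_n)$ and $\xi'\sim\cN(0,I_m)$, and set
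\begin{equation}\label{eq:aux}
 X=\Psi Z+\sqrt t\,\xi,\qquad Y=AX+R_t^{1/2}\xi' .
\end{equation}
Since $tAA^\top+R_t=\sigma_t^2I_m$, the pair $(Z,Y)$ has the law of $(\Zs,y_t)$. Also $\Pi_t=\cL(X\mid Y=y_t)$. Writing $\pi_t=\cL(\Zs\mid y_t)$, Gaussian conditioning gives
\begin{equation}\label{eq:latent}
 \E\,\Pi_t=p_t,\qquad \Pi_t=\pi_t\cF_t,\qquad
 \cF_t(z,\cdot)=\cN\bigl(M_t\Psi z+tA^\top y_t/\sigma_t^2,\ tM_t\bigr).
\end{equation}

The next statement is a simplified form of Proposition~1 in \citet{lee2026}.

\begin{proposition}[Annealed transfer]\label{prop:transfer}
Let $\mu,\Gamma_0,\dots,\Gamma_N$ be probability measures on a Euclidean space, and let $P_j,\widehat P_j$ be Markov kernels with $\Gamma_jP_j=\Gamma_j$. Suppose that, for some $\kappa\ge1$ and all measurable $g$ with values in $[0,1]$,
\begin{equation}\label{eq:kernelvar}
 \Var_{\Gamma_j}g\le\kappa\,\Gamma_j\Var^{P_j}g+\delta_j\qquad(j<N).
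\end{equation}
Put $b_j=\Hel(\Gamma_j,\Gamma_{j+1})$ and $e_j=\int\Hel(P_j(x,\cdot),\widehat P_j(x,\cdot))\,\Gamma_j(dx)$. Then
\[
 \TV(\mu\widehat P_0\cdots\widehat P_{N-1},\Gamma_N)\le22\Bigl(\Hel(\mu,\Gamma_0)+\sum_{j<N}(e_j+\kappa b_j)\Bigr)^{1/2}+6\sum_{j<N}\sqrt{\delta_jb_j}.
\]
\end{proposition}

We apply it conditionally on $(y,\zeta')$, with $\Gamma_j=\Pi_{t_j}$ and with $\widehat P_j$ the update \eqref{eq:alg}. For $P_j$ we take one step of the proximal sampler \citep{lee2021}. From $x$, it draws $\widetilde X\sim\cN(x,h_jI_n)$, and then draws $X'$ from the law proportional to $e^{-\|x'-\widetilde X\|^2/(2h_j)}\Pi_{t_j}(dx')$. By Bayes' formula, $P_j$ preserves $\Pi_{t_j}$.

\begin{lemma}[Weak variance inequality]\label{lem:wvi}
Under the hypotheses of Theorem~\ref{thm:inc} or~\ref{thm:loc}, inequality \eqref{eq:kernelvar} holds with $\kappa=\Lambda^{Cr^2}/\gamma$ and with defects satisfying $\E\,\delta_j\le2\Lambda^{-6}$.
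\end{lemma}

\begin{lemma}[Error terms]\label{lem:errors}
Assume \eqref{eq:tau} and \eqref{eq:Lambda}, and put $\iota=\log(T/\tau)/N$.
\begin{enumerate}
\item Initialization: $\E\,\Hel(\mu_{\sf init},\Pi_T)+\E\,\Hel(\nu,\pi_T)\le C\Lambda^{-2}$.
\item Movement: $\E\,\Hel(\Pi_{t_j},\Pi_{t_{j+1}})\le C(n+m)^2\iota^2$ and $\E\,\Hel(\pi_{t_j},\pi_{t_{j+1}})\le Cm^2\iota^2$.
\item Updates: if $\iota\le\gamma$, then $\sum_{j<N}\E\,e_j\le\Esc+20nN\gamma^2$.
\item Terminal target: each of $\TV(\pi_\tau,\pi_0)$, $\TV(\Pi_\tau\mathcal D_\tau,p_\star(\cdot\mid y))$ and $\TV(\Pi_\tau,p_\star(\cdot\mid y)*\cN(0,\tau I_n))$ has expectation at most $2\varepsilon$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:inc} and~\ref{thm:loc} and Corollary~\ref{cor:gibbs}}\label{sec:assembly}

We have $1\le N\iota\le21\log\Lambda$. For $N\ge\Lambda^{Cr^2}$ this gives $\iota\le\gamma$. Lemmas~\ref{lem:wvi} and~\ref{lem:errors} and the choice $\gamma=N^{-2/3}$ yield, for a universal $C'$,
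\[
 \E\Bigl[\Hel(\mu_{\sf init},\Pi_T)+\sum_{j<N}(e_j+\kappa b_j)\Bigr]\le C\Lambda^{-2}+\Esc+\Lambda^{C'r^2}N^{-1/3}\le C\varepsilon^2+\Esc .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:defectsum}
 \sum_{j<N}\E\sqrt{\delta_jb_j}\le C\Lambda^{-3}(n+m)N\iota\le C\varepsilon .
\end{equation}
Proposition~\ref{prop:transfer} and Jensen's inequality give $\E\,\TV(\cL(\Xh_N\mid y,\zeta'),\Pi_\tau)\le C(\varepsilon+\sqrt{\Esc})$. The kernel $\mathcal D_\tau$ contracts total variation, and total variation is convex. So Lemma~\ref{lem:errors}(4) and averaging over $\zeta'$ prove \eqref{eq:main}.

For \eqref{eq:recovery}, let $Z,Z'$ be replicas at level $\sigma$. By \eqref{eq:main}, the law of $(\Xs,\Xh)$ is within $C(\varepsilon+\sqrt{\Esc})$ of the law of $(\Psi Z,\Psi Z')$. Put $w_a(z)=\min\{1,\|B_a\||z|/\sigma\}$. On the event in the last claim of Theorem~\ref{thm:tensor},
\[
 \|B_a\|^2(Z_a-Z'_a)^2\le C\sigma^2\log\Lambda\,\bigl(w_a(Z_a)^2+w_a(Z'_a)^2\bigr)\qquad\text{for all }a .
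\]
Indeed, that claim covers the case where one weight equals $1$, and the triangle inequality covers the other case. Each replica has law $\nu$. By Lemma~\ref{lem:chernoff} below, $\sum_aw_a(Z_a)^2\le2s_{\sf eff}+\log\Lambda$ except with probability $1/\Lambda$, and likewise for $Z'$. Summing over $a$ and applying $\Psi K^{-1}$ proves \eqref{eq:recovery}.

For Corollary~\ref{cor:gibbs}, take $\mu=\nu$ and $\Gamma_j=\pi_{t_j}$, and let $P_j=\widehat P_j$ be the Gibbs update. It is an average of orthogonal projections in $L^2(\Gamma_j)$, so $0\preceq P_j\preceq I$ and
\[
 \Gamma_j\Var^{P_j}g=\langle g,(I-P_j^2)g\rangle\ge\langle g,(I-P_j)g\rangle=\frac1d\sum_a\Gamma_j\Var(g\mid Z_{-a}).
\]
Theorem~\ref{thm:tensor} gives \eqref{eq:kernelvar} with $\kappa=2d$. Here $e_j=0$ and $\kappa\sum_j\E\,b_j\le Cdm^2\log^2\Lambda/N\le C\varepsilon^2$. The bound \eqref{eq:defectsum} still holds. Proposition~\ref{prop:transfer} and Lemma~\ref{lem:errors} finish the proof.\qed

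\section{Discussion}

Efficient posterior sampling with a diffusion prior needs neither a random operator nor a restricted isometry. Randomness of the signal is enough, because each posterior sample is itself distributed according to the prior. Several questions remain.
\begin{itemize}
\item \emph{Logarithms.} The Lasso theory of \citet{candesplan2009} has one logarithm in each of the conditions \eqref{eq:intro}. We do not know whether that suffices for sampling.
\item \emph{Hardness at larger coherence.} Proposition~\ref{prop:lower} concerns recovery. It does not show that sampling is hard when there are few views.
\item \emph{Richer priors.} The exchange of coordinates uses independence of the coefficients. Priors with long-range structure, such as piecewise constant images, call for a different symmetry.
\end{itemize}

\appendix

\section{Preliminaries}

We use three known results.

\begin{lemma}[{\citealp[Theorem~1]{ekz2022}}]\label{lem:ekz}
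Let $\omega\in\{\pm1\}^k$ have law proportional to $\exp(\frac12\omega^\top J\omega+b^\top\omega)$, where $0\preceq J\prec I$ and $b\in\R^k$. Then $(1-\|J\|)\Var f(\omega)\le\sum_i\E\Var(f(\omega)\mid\omega_{-i})$ for every $f$.
\end{lemma}

Adding a multiple of $I$ to $J$ does not change the law. So for any symmetric $J$ with $\|J\|\le\frac14$, and any field $b$,
\begin{equation}\label{eq:ising-var}
 \Var f(\omega)\le2\sum_i\E\Var(f(\omega)\mid\omega_{-i}).
\end{equation}
In particular $\Var(x^\top\omega)\le2\|x\|^2$ for every field. Now let the field be zero. Then $\E\omega=0$, and the Hessian of $x\mapsto\log\E e^{x^\top\omega}$ is at most $2I$. Hence $\log\E e^{x^\top\omega}\le\|x\|^2$, and
\begin{equation}\label{eq:ising-tail}
 \PP\bigl(|x^\top\omega|>2\|x\|\sqrt L\bigr)\le2e^{-L}\qquad(L>0).
\end{equation}

\begin{lemma}[{Matrix Chernoff bound; \citealp[Section~5]{tropp2012}}]\label{lem:chernoff}
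Let $Y_a$ be independent positive semidefinite $k\times k$ matrices with $\|Y_a\|\le b$. Then $\E\operatorname{tr}\exp(\sum_aY_a/b)\le k\exp((e-1)\|\sum_a\E Y_a\|/b)$. Consequently, $\|\sum_aY_a\|\le2\|\sum_a\E Y_a\|+bL$ with probability at least $1-ke^{-L}$.
\end{lemma}

\begin{lemma}[{Square-root inequalities; \citealp[Lemma~8]{lee2026}}]\label{lem:sqrt}
For probability measures $\mu_1,\mu_2$ on a Euclidean space and bounded $g$,
\[
 |\mu_2g-\mu_1g|\le2\sqrt{\Var_{\mu_1}g\cdot\Hel(\mu_1,\mu_2)}+\osc(g)\Hel(\mu_1,\mu_2).
\]
If $0\le g\le1$, $0<\lambda\le1$ and $\Phi(x)=x+\lambda x^2$, then
\[
 \Phi(\mu_2g)\le\mu_1\Phi(g)-\tfrac\lambda2\Var_{\mu_1}g+\tfrac{21}\lambda\Hel(\mu_1,\mu_2).
\]
\end{lemma}

We also use the following consequence of Bayes' formula, known as the Nishimori identity. If $Z$ is drawn from $\cL(\Zs\mid Y)$, then $(Z,Y)$ has the same law as $(\Zs,Y)$.

\section{Proof of Theorem~\ref{thm:tensor}}\label{app:tensor}

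We treat both conditions together. Under (I), $K$ is diagonal and its overlap graph has no edges. Define the weights
\[
 w_a(z)=\min\{1,\|B_a\||z|/\sigma\}\ \text{ under (I)},\qquad w_a(z)=\mathbf 1\{z\ne0\}\ \text{ under (L)}.
\]
They are nondecreasing in $|z|$ and positive for $z\ne0$. In both cases
\begin{equation}\label{eq:load}
 \sum_{a:\,i\in F_a}\E\,w_a(\Zs_a)^2\le\rho_i\qquad(i\in[d']).
\end{equation}
Under (L), this holds because every $a$ with $i\in F_a$ is within distance $r+1$ of any fixed column whose support contains $i$.

Put $L=110\log\Lambda$ and $\ell=C_\star Q\log\Lambda$. We take $C_\star$ large enough that $\ell\ge10^6QL$.

\subsection{One draw from the prior}

For $z\in\R^d$, let $\mathsf M(z)$ be the block matrix whose $(a,b)$ block is $w_a(z_a)w_b(z_b)G_{F_aF_b}$ for $a\ne b$, and zero for $a=b$. Call $z$ \emph{typical} if
\begin{equation}\label{eq:typical}
 \|\mathsf M(z)\|\le16/\ell\qquad\text{and}\qquad\max_i\sum_aw_a(z_a)^2\|G_{iF_a}\|^2\le3\ell^{-3}.
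\end{equation}
The next lemma is a weighted block version of known bounds on random submatrices, with the same proof by decoupling \citep{tropp2008,chretien2012}.

\begin{lemma}\label{lem:typical}
A vector $Z$ with independent coordinates satisfying \eqref{eq:load} is typical with probability at least $1-\Lambda^{-106}$.
\end{lemma}

\begin{proof}
Write $w_a=w_a(Z_a)$, and let $E_a$ be the coordinate projection of $\R^{d'}$ onto $F_a$. For $S\subseteq[d]$ put $W_S=\sum_{a\in S}w_a^2E_a$. By \eqref{eq:load}, $\E W_S\preceq D_\rho$. Fix $S$ and apply Lemma~\ref{lem:chernoff} in three steps. Each fails with probability at most $d'e^{-L}$.

First, $(GW_SG)_{ii}=\sum_{a\in S}w_a^2\|G_{iF_a}\|^2$ has mean at most $\ell^{-3}$ and terms at most $Q\ell^{-4}$. So $\max_i(GW_SG)_{ii}\le3\ell^{-3}$. For $S=[d]$ this is the second bound in \eqref{eq:typical}.

Second, the matrices $w_a^2D_\rho^{1/2}GE_aGD_\rho^{1/2}$, $a\in S$, have trace at most $Q\ell^{-3}$. The mean of their sum has norm at most $\ell^{-2}$. So $\|D_\rho^{1/2}GW_S^{1/2}\|^2\le3\ell^{-2}$.

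Third, condition on $(w_a)_{a\in S}$ satisfying these two bounds. The matrices $w_a^2W_S^{1/2}GE_aGW_S^{1/2}$, $a\notin S$, have trace at most $3Q\ell^{-3}$. The mean of their sum has norm at most $3\ell^{-2}$. So $\|W_{S^c}^{1/2}GW_S^{1/2}\|^2\le9\ell^{-2}$.

Let $\mathsf M_S$ be obtained from $\mathsf M(Z)$ by keeping only the blocks in $S^c\times S$. Its norm equals $\|W_{S^c}^{1/2}GW_S^{1/2}\|$. Thus $\|\mathsf M_S\|\le3/\ell$ except with probability $3\Lambda e^{-L}$. Always, $\|\mathsf M_S\|\le dQ\ell^{-2}\le\Lambda/\ell$. By Markov's inequality, except with probability $3\Lambda^2e^{-L}$, at most a fraction $1/\Lambda$ of all sets $S$ have $\|\mathsf M_S\|>3/\ell$. Since $\mathsf M(Z)$ is $4$ times the average of $\mathsf M_S$ over all $S$, we then have $\|\mathsf M(Z)\|\le16/\ell$. The total failure probability is at most $4\Lambda^2e^{-L}\le\Lambda^{-106}$.
\end{proof}

\subsection{Induction over the noise level}

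Until Step~6, assume that $|\Zs_a|\le\Lambda^9$ for all $a$. On $\R^{d'}$ define the norm
\[
 \|u\|_*=\max\bigl\{\|u\|_\infty/\sqrt L,\ 1600\,Q\sqrt L\,\|Gu\|_\infty\bigr\}.
\]
For $v\ge\sigma$, let $Y=B\Zs+v\zeta$, and let $Z,Z'$ be independent draws from $\cL(\Zs\mid Y)$. Put
\[
 u=K(Z-Z'),\qquad \phi(v)=\PP(\|u\|_*>5v).
\]
We will show that
\begin{equation}\label{eq:recursion}
 \phi(v)\le40\,\phi(2v)+21\Lambda^{-100}\qquad(v\ge\sigma).
\end{equation}

\paragraph{Step 1: a rough bound from the previous level.}
Add independent $\cN(0,3v^2I_m)$ noise to $Y$, and draw $\widetilde Z$ from the posterior given the result. By the Nishimori identity, $(Z,\widetilde Z)$ and $(Z',\widetilde Z)$ are both pairs of replicas at level $2v$. The triangle inequality gives $\PP(\|u\|_*>20v)\le2\phi(2v)$.

A \emph{cluster} is a connected component of $\{a:Z_a\ne Z'_a\}$ in the overlap graph. Under (I), clusters are singletons. Under (L), a cluster of size greater than $r$ contains $r+1$ points within distance $r$ of some $a$. One of the replicas is nonzero at no fewer than $(r+1)/2$ of these points. Each replica has law $\nu$, so this has probability at most $2d\theta^{(r+1)/2}\le\Lambda^{-101}$.

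Let $\mathcal A$ be the event that $\|u\|_*\le20v$, all clusters have size at most $r$, and both replicas are typical. With Lemma~\ref{lem:typical}, we have shown that
\begin{equation}\label{eq:eventA}
 \PP(\mathcal A^c)\le2\phi(2v)+\Lambda^{-100}.
\end{equation}

\paragraph{Step 2: the Ising model of exchanges.}
Order the real numbers by absolute value, breaking ties by sign. For a cluster $\cC$ with least element $a=a(\cC)$, let $\omega_\cC=1$ if $Z_a$ exceeds $Z'_a$ in this order, and $\omega_\cC=-1$ otherwise. Exchanging $Z_\cC$ and $Z'_\cC$ flips $\omega_\cC$, and it changes neither the clusters nor the other signs. Let $\cS$ be the $\sigma$-field generated by $Y$ and by the pair obtained from $(Z,Z')$ by exchanging every cluster with sign $-1$. The clusters are $\cS$-measurable, and so are
\[
 u_\cC=\omega_\cC K_\cC(Z-Z')_\cC,\qquad w_\cC=\max\{w_a(Z_a),w_a(Z'_a)\}>0,\quad a=a(\cC).
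\]
We have $u=\sum_\cC\omega_\cC u_\cC$. Different clusters are not adjacent, so the vectors $u_\cC$ have disjoint supports.

Exchanging a fixed set of coordinates preserves $\nu\otimes\nu$ and the set where the replicas differ. The conditional law of $\omega$ given $\cS$ is therefore proportional to the product of the two likelihoods. Now
\[
 \|Y-BZ\|^2+\|Y-BZ'\|^2=2\|Y-B(Z+Z')/2\|^2+\tfrac12\|Uu\|^2,
\]
and $Z+Z'$ is $\cS$-measurable. Hence this conditional law is proportional to $\exp(\frac12\omega^\top J\omega)$, where
\[
 J_{\cC\cC'}=-\frac{u_\cC^\top Gu_{\cC'}}{2v^2}\quad(\cC\ne\cC'),\qquad J_{\cC\cC}=0 .
\]

\paragraph{Step 3: the interaction is weak.}
On $\mathcal A$, the vector $u_\cC$ is supported in $F_{a(\cC)}$ and has entries at most $20v\sqrt L$ in absolute value. Thus
\begin{equation}\label{eq:uC}
 \|u_\cC\|_1\le20vQ\sqrt L,\qquad \|u_\cC\|\le20v\sqrt{QL}\,w_\cC .
\end{equation}
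The second bound is immediate if $w_\cC=1$. If $w_\cC<1$, then we are under (I), and $\|u_\cC\|\le2\sigma w_\cC\le2vw_\cC$.

We check the hypotheses of Lemma~\ref{lem:half} on $\mathcal A$. Since $\|Gu\|_\infty\le v/(80Q\sqrt L)$ and $\mu(U)\le\ell^{-2}$,
\[
 |(J\omega)_\cC|=\frac{|u_\cC^\top G(u-\omega_\cC u_\cC)|}{2v^2}
 \le\frac{\|u_\cC\|_1\|Gu\|_\infty+\ell^{-2}\|u_\cC\|_1^2}{2v^2}\le\frac14 .
\]
If $\omega_\cC=1$, then $w_\cC=w_a(Z_a)$ with $a=a(\cC)$. Regard $u_\cC$ as a vector indexed by $F_{a(\cC)}$. For any two clusters with sign $+1$,
\[
 J_{\cC\cC'}=-\frac1{2v^2}\,(u_\cC/w_\cC)^\top\,\mathsf M(Z)_{a(\cC)\,a(\cC')}\,(u_{\cC'}/w_{\cC'}).
\]
Different clusters have different least elements. So \eqref{eq:uC} and \eqref{eq:typical} give
\[
 \|J_+\|\le200QL\,\|\mathsf M(Z)\|\le3200\,QL/\ell\le\tfrac1{32}.
\]

Let $\mathcal B=\{\PP(\mathcal A^c\mid\cS)\le1/20\}\in\cS$. By Markov's inequality and \eqref{eq:eventA},
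\begin{equation}\label{eq:eventB}
 \PP(\mathcal B^c)\le40\,\phi(2v)+20\Lambda^{-100}.
\end{equation}
Lemma~\ref{lem:half}, applied conditionally on $\cS$, shows that $\|J\|\le\frac14$ on $\mathcal B$.

\paragraph{Step 4: the rough bound improves itself.}
For each $i$, we have $(Gu)_i=\sum_\cC\omega_\cC(Gu_\cC)_i$. On $\mathcal A$, by \eqref{eq:uC} and the typicality of both replicas,
\[
 \sum_\cC(Gu_\cC)_i^2\le400v^2QL\sum_\cC w_\cC^2\|G_{iF_{a(\cC)}}\|^2\le2400\,v^2QL\,\ell^{-3}.
\]
The left side is $\cS$-measurable, and $\mathcal A$ has positive conditional probability on $\mathcal B$. So the final bound holds almost surely on $\mathcal B$. For the same reason, all clusters have size at most $r$ on $\mathcal B$. By \eqref{eq:ising-tail}, on $\mathcal B$ and outside an event of probability $2d'e^{-L}$,
\[
 \|Gu\|_\infty\le98\,vL\sqrt Q\,\ell^{-3/2}\le\frac v{1600\,Q\sqrt L}.
\]

Next, $u=U^\top Uu-Gu$ and $Uu=(Y-BZ')-(Y-BZ)$. By the Nishimori identity, each of these two residuals has law $\cN(0,v^2I_m)$. The columns of $U$ are unit vectors, so $\|U^\top Uu\|_\infty\le4v\sqrt L$ except with probability $4d'e^{-2L}$. When both bounds hold, $\|u\|_*\le5v$. Since $6d'e^{-L}\le\Lambda^{-100}$, inequality \eqref{eq:eventB} now gives \eqref{eq:recursion}.

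Always, $\|u\|\le2\|K\|\sqrt d\,\Lambda^9\le\Lambda^{13}$ and $\|Gu\|_\infty\le\ell^{-2}\|u\|_1\le\ell^{-2}\Lambda^{14}$. Hence $\phi(v)=0$ for $v\ge\Lambda^{14}$. Any $v\ge\sigma\ge1/\Lambda$ reaches this range after at most $16\log_2\Lambda$ doublings. Iterating \eqref{eq:recursion} and using \eqref{eq:eventB}, we obtain for all $v\ge\sigma$
\begin{equation}\label{eq:final}
 \phi(v)\le40^{16\log_2\Lambda}\Lambda^{-100}\le\Lambda^{-14},\qquad \PP(\mathcal B^c)\le60\Lambda^{-14}\le\Lambda^{-8}.
\end{equation}

\paragraph{Step 5: tensorization.}
Let $\Delta=f(Z)-f(Z')$, so that $\Var_\pi f=\frac12\E[\Delta^2\mid Y]$. Flipping all signs exchanges the replicas, so $\E[\Delta\mid\cS]=0$. For a fixed set $\cC\subseteq[d]$, put
\[
 \Delta_\cC=\Delta-\E[\Delta\mid Y,Z_{-\cC},Z'_{-\cC}].
\]
The replicas are independent given $Y$, so $\E[\Delta_\cC^2\mid Y]=2\pi\Var_\pi(f\mid Z_{-\cC})$. If $\cC$ is a cluster, the subtracted term does not depend on $\omega_\cC$. The variance of $\Delta$ given $\cS$ and the other signs is then at most the corresponding conditional mean of $\Delta_\cC^2$. On $\mathcal B$, inequality \eqref{eq:ising-var} therefore yields
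\[
 \E[\Delta^2\mid\cS]\le2\sum_{1\le|\cC|\le r}\E[\Delta_\cC^2\mid\cS].
\]
Off $\mathcal B$ we use $\Delta^2\le\osc(f)^2$. Averaging given $Y$ proves \eqref{eq:tensor} with $\delta(Y)=\PP(\mathcal B^c\mid Y)$.

\paragraph{Step 6: unbounded coefficients.}
Let $\mathcal Q=[-\Lambda^9,\Lambda^9]^d$. By \eqref{eq:Lambda}, $\nu(\mathcal Q^c)\le\Lambda^{-7}$. The conditioned law $\bar\nu=\nu(\cdot\mid\mathcal Q)$ is a product. Conditioning does not increase $\E\,w_a(\Zs_a)^2$ or $\PP(\Zs_a\ne0)$. So Steps~1--5 apply to $\bar\nu$, whose posterior is $\bar\pi=\pi(\cdot\mid\mathcal Q)$. Let $\bar\delta$ be the resulting defect. Centering $f$ at $\bar\pi f$ gives
\[
 \Var_\pi f\le\pi(\mathcal Q)\Var_{\bar\pi}f+\pi(\mathcal Q^c)\osc(f)^2 .
\]
A mean conditional variance is the least mean squared distance from $f$ to a function of $Z_{-\cC}$. Since $\pi(\mathcal Q)\bar\pi\le\pi$, it follows that $\pi(\mathcal Q)\,\bar\pi\Var_{\bar\pi}(f\mid Z_{-\cC})\le\pi\Var_\pi(f\mid Z_{-\cC})$. Thus \eqref{eq:tensor} holds with $\delta=\pi(\mathcal Q)\bar\delta+\pi(\mathcal Q^c)$. By \eqref{eq:final},
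\[
 \E\,\delta=\E\bigl[\mathbf 1\{\Zs\in\mathcal Q\}\,\bar\delta(Y)\bigr]+\nu(\mathcal Q^c)\le\Lambda^{-8}+\Lambda^{-7}\le\Lambda^{-6}.
\]
In the same way, $\PP(\|u\|_\infty>5v\sqrt L)\le\Lambda^{-14}+2\Lambda^{-7}\le\Lambda^{-5}$.\qed

\section{Annealed transfer inequalities}

\subsection{Proof of Proposition~\ref{prop:transfer}}

We follow \citet{lee2026}. Fix $g$ with values in $[0,1]$ and $\lambda\in(0,1]$. Let $g_N=g$, $g_j=\widehat P_jg_{j+1}$ and $D_j=\Gamma_j\Var^{P_j}g_{j+1}$. Apply the second inequality of Lemma~\ref{lem:sqrt} to $P_j(x,\cdot)$ and $\widehat P_j(x,\cdot)$, and integrate against $\Gamma_j$. This gives
\[
 \Gamma_j\Phi(g_j)\le\Gamma_j\Phi(g_{j+1})-\tfrac\lambda2D_j+\tfrac{21}\lambda e_j .
\]
On $[0,1]$, the map $\Phi$ is $3$-Lipschitz with values in $[0,2]$. The first inequality of Lemma~\ref{lem:sqrt} and \eqref{eq:kernelvar} give
\[
 (\Gamma_j-\Gamma_{j+1})\Phi(g_{j+1})\le6\sqrt{(\kappa D_j+\delta_j)b_j}+2b_j\le\tfrac\lambda2D_j+\tfrac{20}\lambda\kappa b_j+6\sqrt{\delta_jb_j}.
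\]
Add these inequalities over $j$. At the two ends, use $\mu g_0\le\Phi(\mu g_0)\le\Gamma_0\Phi(g_0)+\frac{21}\lambda\Hel(\mu,\Gamma_0)$ and $\Phi(g)\le g+\lambda$. With $\mathcal E=\Hel(\mu,\Gamma_0)+\sum_j(e_j+\kappa b_j)$, we get
\[
 \mu g_0-\Gamma_Ng\le\lambda+21\mathcal E/\lambda+6\sum_j\sqrt{\delta_jb_j}.
\]
Take the supremum over $g$ and let $\lambda$ tend to $\sqrt{\mathcal E}$. If $\mathcal E>1$ the claim is trivial.\qed

\subsection{Proof of Lemma~\ref{lem:wvi}}

Write $t=t_j$, $\pi=\pi_t$ and $v=\sigma_t$. First let $g$ be smooth, with values in $[0,1]$ and bounded gradient. Put $f=\cF_tg$ and $\psi=\cF_t\|\nabla g\|^2$, so that $\pi\psi=\Pi_t\|\nabla g\|^2$. The law of total variance and the Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:totalvar}
 \Var_{\Pi_t}g\le t\,\pi\psi+\Var_\pi f .
\end{equation}
We bound each conditional variance in \eqref{eq:tensor} by integrating $\nabla f$ along a segment.

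\paragraph{Step 1: a pointwise gradient bound.}
Let $\eta=\Lambda^{-2}$. If $\|z-z'\|_\infty\le\eta$, then $\|\Psi(z-z')\|^2\le\Lambda^{-1}\le t$. By \eqref{eq:latent}, the density of $\cF_t(z,\cdot)$ with respect to $\cF_t(z',\cdot)$ then has second moment at most $\exp(\|\Psi(z-z')\|^2/t)\le e$. Since $\nabla f=\Psi^\top M_t\,\cF_t\nabla g$, Cauchy--Schwarz gives
\begin{equation}\label{eq:harnack}
 \|\nabla f(z)\|^2\le e\Lambda^2\psi(z')\qquad\text{whenever }\|z-z'\|_\infty\le\eta .
\end{equation}

\paragraph{Step 2: a convex set of regular points.}
Put $\beta=\Lambda^{-2r-10}$ and $R=\Lambda/\beta$, and let
\[
 I_a=\bigl\{x\in[-R,R]:\ \nu_a([x-\eta,x+\eta])\ge\beta\eta/(3R)\bigr\}.
\]
By unimodality, the map $x\mapsto\nu_a([x-\eta,x+\eta])$ is nondecreasing on $(-\infty,-\eta]$, concave on $[-\eta,\eta]$, and nonincreasing on $[\eta,\infty)$. So $I_a$ is an interval. Cover $[-R,R]$ by at most $3R/\eta$ intervals of length $\eta$. Any of them that meets $[-R,R]\setminus I_a$ has mass less than $\beta\eta/(3R)$. With \eqref{eq:Lambda}, this gives $\nu_a(I_a^c)\le2\beta$.

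Fix $\cC$ with $1\le|\cC|\le r$, and let $O$ be the orthogonal projection onto the column span of $B_\cC$. Call $z$ \emph{regular} if $z_a\in I_a$ for all $a\in\cC$ and
\[
 \|O(y_t-Bz)\|^2\le4v^2\bigl(r+\log(1/\beta)\bigr).
\]
The regular points form a convex set. By the Nishimori identity and a $\chi^2$ tail bound, the mass $\delta_\cC$ of its complement under $\pi$ satisfies $\E\,\delta_\cC\le(2r+1)\beta$.

\paragraph{Step 3: conditional variances.}
Let $z$ be regular. Given $z_{-\cC}$, the conditional law of the block $\cC$ has density at least $\exp(-\|O(y_t-Bz')\|^2/(2v^2))$ at $z'$ with respect to $\bigotimes_{a\in\cC}\nu_a$, because the normalizing constant is at most one. Consider the cube of points $z'$ with $z'_{-\cC}=z_{-\cC}$ and $\|z-z'\|_\infty\le\eta$. On it, $\|B(z-z')\|^2\le\alpha t\le v^2$. So the cube has conditional probability at least
\[
 \bigl(\beta\eta/(3R)\bigr)^r\beta^4e^{-4r-1}\ge\Lambda^{-Cr^2}.
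\]
Averaging \eqref{eq:harnack} over the cube gives $\|\nabla f(z)\|^2\le\Lambda^{Cr^2}\pi(\psi\mid z_{-\cC})$.

Draw $Z\sim\pi$, and obtain $Z''$ by resampling the block $\cC$. If both points are regular, so is the segment between them, and its length is at most $2R\sqrt r$. Therefore
\[
 \pi\Var_\pi(f\mid Z_{-\cC})=\tfrac12\E\bigl[(f(Z)-f(Z''))^2\bigm|y_t\bigr]\le\Lambda^{Cr^2}\pi\psi+\delta_\cC .
\]
There are at most $d^r$ sets $\cC$, and $2d^r(2r+1)\beta\le\Lambda^{-8}$. Theorem~\ref{thm:tensor}, inequality \eqref{eq:totalvar} and $t\ge1/\Lambda$ give
\begin{equation}\label{eq:wpi}
 \Var_{\Pi_t}g\le\Lambda^{Cr^2}t\,\Pi_t\|\nabla g\|^2+\delta_j,\qquad \E\,\delta_j\le2\Lambda^{-6},
\end{equation}
where $\delta_j$ does not depend on $g$.

\paragraph{Step 4: the comparison kernel.}
Now let $g$ be measurable with values in $[0,1]$. The function $P_jg$ is a Gaussian smoothing, so \eqref{eq:wpi} applies to it. For a unit vector $e$, we have $e^\top\nabla P_jg(x)=h_j^{-1}\Cov(e^\top\widetilde X,g(X'))$, where $(\widetilde X,X')$ is generated from $x$. Hence $\|\nabla P_jg\|^2\le h_j^{-1}\Var^{P_j}g$. Finally,
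\[
 \Var_{\Pi_t}g=\Pi_t\Var^{P_j}g+\Var_{\Pi_t}(P_jg)\le\bigl(1+\Lambda^{Cr^2}/\gamma\bigr)\Pi_t\Var^{P_j}g+\delta_j ,
\]
which proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:errors}}

\paragraph{Proof of item 1.}
Except with probability $\Lambda^{-2}$, all $|\Zs_a|\le\Lambda^4$, and then $\|\Psi\Zs\|^2\le\Lambda^{11}$. We have $\mu_{\sf init}=\cF_T(0,\cdot)$. Convexity of $\Hel$ and its formula for two Gaussians with equal covariance give
\[
 \E\,\Hel(\mu_{\sf init},\Pi_T)\le\E\min\{2,\|\Psi\Zs\|^2/(4T)\}\le3\Lambda^{-2}.
\]
Next, $\Hel\le2\TV$, and $\E\,\TV(\nu,\pi_T)$ is the distance from $\cL(\Zs,y_T)$ to the product of its marginals. Both of these laws are within $\E\min\{1,\|B\Zs\|/\sigma_T\}\le2\Lambda^{-2}$ of $\nu\otimes\cN(0,\sigma_T^2I_m)$.

\paragraph{Proof of item 2.}
Fix $(y,\zeta')$. The law $\Pi_t$ is a marginal of $\bar\Pi_t(dz,dx)\propto e^{-\mathcal U_t}\nu(dz)\,dx$, where
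\[
 \mathcal U_t=\tfrac12\|\xi\|^2+\tfrac12\|\xi'\|^2,\qquad \xi=(x-\Psi z)/\sqrt t,\qquad \xi'=R_t^{-1/2}(y_t-Ax).
\]
We have $t\partial_tR_t=R_t-\sigma^2I_m$ and $t\partial_ty_t=\sqrt{\alpha t/2}\,\zeta'$. Therefore
\[
 t\partial_t\mathcal U_t=-\tfrac12\|\xi\|^2-\tfrac12\xi'^\top(I_m-\sigma^2R_t^{-1})\xi'+\sqrt{\alpha t/2}\,\zeta'^\top R_t^{-1/2}\xi' .
\]
Since $R_t\succeq(\sigma^2+\alpha t)I_m$, this is at most $\|\xi\|^2+\|\xi'\|^2+\|\zeta'\|^2$ in absolute value. That bound and $\mathcal U_t\ge\|x-\Psi z\|^2/(2T)$ justify differentiation under the integral. The derivative in $\log t$ of the square root of the density of $\bar\Pi_t$ has squared $L^2$ norm $\frac14\Var_{\bar\Pi_t}(t\partial_t\mathcal U_t)$. So
\[
 \Hel(\Pi_{t_j},\Pi_{t_{j+1}})\le\frac\iota4\int_{\log t_{j+1}}^{\log t_j}\bar\Pi_t\bigl(\|\xi\|^2+\|\xi'\|^2+\|\zeta'\|^2\bigr)^2\,d\log t .
\]
After averaging over $(y,\zeta')$, each of $\xi,\xi',\zeta'$ is standard Gaussian by \eqref{eq:aux}. This proves the first bound. The second follows in the same way from the energy $\|y_t-Bz\|^2/(2\sigma_t^2)$. Its derivative in $\log t$ is at most $\|y_t-Bz\|^2/\sigma_t^2+\|\zeta'\|^2$ in absolute value.

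\paragraph{Proof of item 3.}
Write $t=t_j$, $h=h_j$ and $S=\nabla\log\Pi_t$. Let $\widehat S=S+\widehat s_t-s_t$ be the drift in \eqref{eq:alg}. As in \citet{lee2026}, view both kernels as mixtures over $\widetilde X\sim\cN(x,hI_n)$. The component of $\widehat P_j(x,\cdot)$ is $\cN(\widetilde X+h\widehat S(x),hI_n)$. The log density ratio between the component of $P_j(x,\cdot)$ and this Gaussian has gradient $S(x')-\widehat S(x)$ at $x'$. Use convexity of $\Hel$, the bound $\Hel\le\KL$, and the Gaussian log-Sobolev inequality. With $X\sim\Pi_t$, they give
\[
 \E\,e_j\le\tfrac h2\,\E\|S(X')-\widehat S(X)\|^2\le h\,\E\|\widehat s_t(X)-s_t(X)\|^2+h\,\E\|S(X')-S(X)\|^2 .
\]
Unconditionally $X\sim p_t$, by \eqref{eq:latent}. So the first terms sum to $\Esc$.

Given $(y_t,\widetilde X)$, the points $X$ and $X'$ are independent and identically distributed. Thus $\E\|S(X')-S(X)\|^2\le2\E\|S(X)-\varphi\|^2$ for any function $\varphi$ of $(y_t,\widetilde X)$. Take $\varphi=s_{t+h}(\widetilde X)+A^\top R_t^{-1}(y_t-A\widetilde X)$. Let $\mathcal I(t)=\E_{p_t}\|s_t\|^2$. Since $s_t(X)=-\E[\xi\mid X]/\sqrt t$ in \eqref{eq:aux}, we have $\mathcal I(t)\le n/t$. Since $s_{t+h}(\widetilde X)=\E[s_t(X)\mid\widetilde X]$, we have
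\[
 \E\|s_t(X)-s_{t+h}(\widetilde X)\|^2=\mathcal I(t)-\mathcal I(t+h).
\]
In particular $\mathcal I$ is nonincreasing. Also $\|A^\top R_t^{-1}A\|\le1/t$. Therefore
\[
 h\,\E\|S(X')-S(X)\|^2\le4\gamma\,t\bigl(\mathcal I(t)-\mathcal I(t+h)\bigr)+4n\gamma^2 .
\]

To sum the first term, extend $t_j$ to negative $j$ by the same formula. Put $k=\lceil\gamma/\iota\rceil$ and $i_j=t_j\mathcal I(t_j)\in[0,n]$. Then $t_j+h_j\le t_{j-k}$ and $k\iota\le2\gamma$, so
\[
 t_j\bigl(\mathcal I(t_j)-\mathcal I(t_j+h_j)\bigr)\le i_j-e^{-k\iota}i_{j-k}\le i_j-i_{j-k}+2\gamma n .
\]
The sum over $j<N$ is at most $kn+2\gamma nN\le4\gamma nN$, because $N\iota\ge1$. The claim follows.

\paragraph{Proof of item 4.}
Let $\vartheta=2\alpha\tau/\sigma_\tau^2$. Given $(\Zs,y_\tau)$, the vector $y$ has law $\cN(y_\tau-\vartheta(y_\tau-B\Zs),\vartheta\sigma^2I_m)$. Comparing it with $\cN(y_\tau,\vartheta\sigma^2I_m)$ bounds the conditional mutual information:
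\[
 \E\,\KL(\pi_0\|\pi_\tau)=\mathsf I(\Zs;y\mid y_\tau)\le\frac{\vartheta m\sigma_\tau^2}{2\sigma^2}=\frac{\alpha m\tau}{\sigma^2}\le\varepsilon^2 .
\]
Pinsker's inequality gives $\E\,\TV(\pi_\tau,\pi_0)\le\varepsilon$. In \eqref{eq:aux}, $Z$ and $Y$ are independent given $X$. So $\Pi_\tau\mathcal D_\tau$ is the image of $\pi_\tau$ under $\Psi$, which gives the second bound. For the third, in \eqref{eq:aux} at $t=\tau$,
\[
 \E\,\KL\bigl(\cF_\tau(Z,\cdot)\,\|\,\cN(\Psi Z,\tau I_n)\bigr)=\mathsf I(X;Y\mid Z)=-\tfrac12\log\det M_\tau\le\frac{\alpha m\tau}{\sigma^2}\le\varepsilon^2 .
\]
Apply Pinsker's inequality again, together with the first bound.\qed

\section{Proof of Proposition~\ref{prop:lower}}

We compare the information in the data with the information needed for recovery.

Let $H$ be the $Vq\times n$ zero-one matrix that sums the image along every affine line orthogonal to one of the $V$ frequency lines. For each direction, these sums contribute to $H^\top H$ exactly $q$ times the projection onto the corresponding frequency line. Since $n/m\le q$, it follows that $A^\top A\preceq H^\top H$. Hence $y$ can be simulated from $H\Xs$ observed in Gaussian noise of level $\sigma$.

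Put $\vartheta=s/q=\log^{-4}n$. Each entry of $H\Xs$ is nonzero with probability between $\vartheta/2$ and $\vartheta$. Given that it is nonzero, its second moment is at most $2$. Its noisy observation therefore carries information at most
\[
 \vartheta\log(e/\vartheta)+\tfrac\vartheta2\log(1+2/\sigma^2)\le C\vartheta\log\log n .
\]
The noise entries are independent, so $\mathsf I(\Xs;y)\le CVs\log\log n$.

Suppose that $\|\widetilde X-\Xs\|^2\le s/40$ with probability at least $1/2$, and let $\widetilde S=\{i:|\widetilde X_i|>1/2\}$. With probability tending to one, $\Xs$ has at most $2s$ nonzero entries, and at least $0.3s$ entries larger than $1$ in absolute value. When the estimator succeeds, at most $s/10$ coordinates have error $1/2$ or more. So the event
\[
 |\widetilde S|\le3s,\qquad|\widetilde S\cap\supp\Xs|\ge s/5
\]
has probability at least $1/3$. If $\Xs$ and $y$ were independent, its probability would be at most $2^{3s}(s/n)^{s/5}$. By data processing,
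\[
 \mathsf I(\Xs;y)\ge\tfrac13\bigl(\tfrac s5\log(n/s)-3s\bigr)-\log2\ge c's\log n
\]
for a universal $c'>0$. The two bounds force $V\ge(c'/C)\log n/\log\log n$.\qed

\end{document}
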